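# Degree Bias in Estimating Mixed-Memberships Using the Symmetric Laplacian Inverse Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-SLIM estimates mixed memberships from the leading eigenvectors of the average of a random-walk resolvent and its transpose. We ask whether this averaging preserves the memberships under the degree-corrected mixed membership model. In general it does not. Unless an explicit moment identity holds, the error stays bounded away from zero, even in dense networks and for every choice of cluster centers. We find the corresponding identity for every homogeneous weighting by degrees, and deduce that the geometric mean is the only mean that works for all models. With $K$ communities, unregularized Mixed-SLIM generically needs $2K$ eigenvectors. A large regularizer $\tau$ leaves a bias of exact order $(\rho/\tau)^2$, where $\rho$ is the order of the degrees.

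## 1 Introduction

A node of a social or biological network often belongs to several communities at once. Its mixed membership is the vector of weights that it puts on them. Nodes also differ widely in degree, and an estimator has to tell these two sources of variation apart.

The stochastic blockmodel (SBM) [4] has neither feature. Degree parameters were added in [8] and mixed memberships in [1]. The degree-corrected mixed membership (DCMM) model [6] and the model of [17] have both. Spectral methods for these models rest on one fact: up to a linear map, each row of the population eigenvector matrix is a positive multiple of the node's membership vector.

This fact survives any normalization that multiplies entry $(i,j)$ by a product $m_im_j$, as Ke and Wang [9] point out, and it holds for the random-walk Laplacian [12]. Comparisons of product normalizations therefore concern noise. They include detection thresholds [2], minimax rates [9] and limiting covariances [13]. Park and Hao [13] stress that the normalizations they compare agree to first order after row normalization.

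The symmetric Laplacian inverse matrix (SLIM) of Jing, Li, Ying and Yu [7] lies outside this class. It averages a resolvent with its transpose, which weights entry $(i,j)$ by a *sum* of degrees. The theory in [7] is for the SBM, where the expected degree is a function of the community. Qing and Wang [14] extended the method to mixed memberships, under the name Mixed-SLIM, and asserted consistency under DCMM.

In this paper we ask which symmetrizations preserve mixed memberships. To our knowledge the question has not been studied. We obtain four results.

1. For any homogeneous degree weight, consistency is decided by a moment identity, which we call *balance*, and one comparison of eigenvalues (Theorem 1).
2. Product weights are the only ones that work for all models. In particular, Mixed-SLIM is not consistent under DCMM in general (Theorem 2).
3. The bias is not removed by a nonlinear reconstruction step, nor generically by using fewer than $2K$ eigenvectors (Theorem 3).
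4. Under a moment condition, regularization restores the rate $\rho^{-1/2}$ exactly when $\tau$ is of order at least $\rho^{5/4}$, apart from finitely many finite limits of $\tau/\rho$ (Theorem 4).

## 2 Degree-corrected mixed membership model

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $x'$ for the transpose and $\mathbf 1$ for a column of ones. Membership vectors are rows. Positive constants $c,C$ do not depend on $n$, and "whp" means with probability tending to one.

Fix $K\ge2$ and a symmetric, non-negative, non-singular $K\times K$ matrix $P$. Let $(\vartheta_i,\pi_i)$, $i\le n$, be independent copies of $(\vartheta,\pi)$, where $\vartheta>0$ and $\pi$ is a probability vector. Given these, the adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means
$$\Omega(i,j)=\frac{\rho}{n}\,\vartheta_i\vartheta_j\,\pi_iP\pi_j'.$$
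This is DCMM with degree parameters $\theta(i)=\vartheta_i\sqrt{\rho/n}$. The following assumption is in force throughout.

**Assumption 1.** The variable $\vartheta$ lies in a compact subset of $(0,\infty)$, the matrix $E[\pi'\pi]$ is non-singular, $\rho/\log n\to\infty$ and $\rho=O(n)$.

The vector $w=P\,E[\vartheta\pi']$ has positive entries. Put
$$d=\vartheta\,\pi w,\qquad p=\frac{\pi\operatorname{diag}(w)}{\pi w},\qquad Q=\operatorname{diag}(w)^{-1}P\operatorname{diag}(w)^{-1}.$$
Then
$$\Omega(i,j)=\frac\rho n\,d_id_j\,p_iQp_j',\qquad Q\,E[dp']=\mathbf 1,\qquad p\mathbf 1=1.\tag{1}$$
Thus $\rho d_i$ is asymptotically the expected degree of node $i$, and $p_i$ is a one-to-one recoding of $\pi_i$. We write $z=(d,p)$, let $\nu$ be the law of $d$, and set $S_j=E[d^jp'p]$.

## 3 Methodology

### 3.1 Algorithm: Mixed-SLIM with a general weight

Fix $\alpha\in(0,1)$ and let $\tau\ge0$. Let $\hat D$ be the diagonal matrix of degrees and $\hat D_\tau=\hat D+\tau I$. The method of [14] starts from
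$$\hat W=\big(I-\alpha\hat D_\tau^{-1}(A+\tau I)\big)^{-1}.$$
With $\hat\Delta=\hat D+(1-\alpha)\tau I$, we have $\hat W=(\hat\Delta-\alpha A)^{-1}\hat D_\tau$. Hence, for $i\ne j$ and $T=\infty$,
$$\hat W(i,j)=\hat H(i,j)\,\hat D_\tau(j,j),\qquad \hat H=\sum_{m=1}^{T}\alpha^m(\hat\Delta^{-1}A)^m\hat\Delta^{-1}.$$
The matrix $\hat H$ is symmetric and non-negative. We also allow any fixed finite $T\ge1$.

A *weight* is a continuous symmetric function $\varphi:(0,\infty)^2\to(0,\infty)$ that is homogeneous of some degree. Define
$$\hat M(i,j)=\hat H(i,j)\,\varphi\big(\hat D_\tau(i,i),\hat D_\tau(j,j)\big)\quad(i\ne j),\qquad \hat M(i,i)=0.$$
A weight of degree one with $\varphi(1,1)=1$ is a *mean*. For a mean and $T=\infty$, $\hat M(i,j)=\varphi(\hat W(i,j),\hat W(j,i))$. By *Mixed-SLIM* we mean the case $\varphi(x,y)=(x+y)/2$ and $T=\infty$, with any $\tau$.

**Remark 1.** The arithmetic mean with finite $T$ and $\tau=0$ is the approximate method of [14]. With $T=1$ and $\tau=0$ we obtain every homogeneous degree reweighting of $A$. The matrices $\hat D^{-b}A\hat D^{-b}$ come from the *product weights* $\varphi(x,y)=c(xy)^\beta$.

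### 3.2 Choice of cluster centers

Let the columns of $\hat X$ be the $r$ leading eigenvectors of $\hat M$, ordered by the magnitude of their eigenvalues and scaled so that $\hat X'\hat X=nI$.

For a row vector $y$ with a positive entry, put $\psi(y)=y_+/\|y_+\|_1$. For other $y\ne0$, put $\psi(y)=\psi(-y)$. Let $\psi(0)$ be any fixed probability vector.

Mixed-SLIM takes $r=K$ and normalizes the rows of $\hat X$. It then finds a matrix $\hat V$ of centers by K-medians and returns $\hat\pi_i=\psi(\hat X_i\hat V^{-1})$. The row normalization drops out of this formula because $\psi$ ignores positive factors. We study
$$\mathcal E_r=\inf_{V\in\mathbb R^{r\times K}\setminus\{0\}}\ \frac1n\sum_{i=1}^n\|\psi(\hat X_iV)-\pi_i\|_1 .$$

We call the embedding *consistent* if $\mathcal E_K=o_P(1)$, and *inconsistent* if $\mathcal E_K\ge c$ whp. A lower bound on $\mathcal E_K$ applies to the mixed-Hamming error of K-medians and of every other way of choosing centers. An upper bound says that suitable centers exist.

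## 4 Theoretical results

Until Theorem 4, suppose that $\tau/\rho\to t\in[0,\infty)$ in probability. The default in [14], one tenth of the average degree, gives $t=0.1\,Ed$. Put
$$a=(1-\alpha)t,\quad u(x)=\frac{x}{x+a},\quad G=E[d\,u(d)\,p'p],\quad B=\sum_{m=1}^T\alpha^m(QG)^{m-1}Q,$$
$$\Phi(x,y)=u(x)u(y)\,\varphi(x+t,y+t),\qquad k(z,\tilde z)=\Phi(d,\tilde d)\,pB\tilde p'.$$
Let $\mathcal M$ be the integral operator with kernel $k$ under the law of $z$, and let $M(i,j)=k(z_i,z_j)/n$. We multiply $\hat M$ by $\rho^{1-\deg\varphi}$, which does not change its eigenvectors.

**Lemma 1.** *The matrix $B$ is symmetric and non-singular, and $\|\hat M-M\|=o_P(1)$. Suppose that $\tau=t\rho$ is non-random. For a product weight, the error is $O_P(\rho^{-1/2})$. For the arithmetic mean it is $O_P(\sqrt\rho/(\rho+\tau))$, even if $t$ depends on $n$.*

For $r\le\operatorname{rank}\mathcal M$, call the span of $r$ leading eigenfunctions a *leading space*, with ties broken in any way. Let $\mathcal L_r$ be the set of orthonormal bases $\xi=(\xi_1,\dots,\xi_r)$ of leading spaces. It is a compact subset of a finite-dimensional space. By the eigenvalue equation, each such basis has the form $\xi(z)=p\,C(d)$ for a continuous matrix function $C$.

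**Lemma 2.** *We have*
$$\delta_n:=\min_{\xi\in\mathcal L_r}\Big(\frac1n\sum_i\|\hat X_i-\xi(z_i)\|^2\Big)^{1/2}=o_P(1).$$
*For $\tau=t\rho$ and an arithmetic or product weight, $\delta_n=O_P(\rho^{-1/2})$.*

The next assumption says that mixed nodes occur at every degree.

**Assumption 2.** For $\nu$-almost every $x$, the support of the law of $p$ given $d=x$ contains $K+1$ vectors with positive entries, any $K$ of which are linearly independent.

It holds, for example, if $\vartheta$ has a positive density on an interval and is independent of a $\pi$ whose support is the whole simplex. Pure nodes may have any total mass below one.

We use Jentzsch's theorem: the norm of a compact self-adjoint integral operator with a strictly positive kernel is a simple eigenvalue, with a positive eigenfunction. Expand
$$\Phi(x,y)=\sum_j\kappa_jg_j(x)g_j(y)$$
with $g_j$ orthonormal in $L^2(\nu)$, all $\kappa_j\ne0$, $\kappa_1$ equal to the norm, and $g_1>0$. We call the model **balanced** for $\varphi$ if
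$$E[g_1(d)\,g_j(d)\,p'p]=0\qquad\text{for all }j\ge2.\tag{2}$$
Put $\mathcal U=\{g_1(d)\,pb:b\in\mathbb R^K\}$ and $\pi_{\min}=\min_l\pi(l)$.

**Lemma 3.** *Under Assumption 2, $\mathcal M$ has the same numbers of positive and of negative eigenvalues as $\Phi\otimes B$. Suppose that $\xi\in\mathcal L_r$ and $V\ne0$ satisfy*
$$\xi(z)V\in\mathbb R\pi\quad\text{almost surely on }\{\pi_{\min}>0\}.\tag{3}$$
*Then $\xi V\operatorname{diag}(w)=g(d)\,p$ for some nonzero $g$. If $r=K$, the model is balanced and $\xi$ spans $\mathcal U$.*

Split $\mathcal M=\mathcal M_1+\mathcal M_2$, where $\mathcal M_1$ has kernel $\kappa_1g_1(d)g_1(\tilde d)\,pB\tilde p'$. Let $\sigma_1$ be the smallest magnitude among the $K$ nonzero eigenvalues of $\mathcal M_1$, and let $\sigma_2=\|\mathcal M_2\|$. Our main result is as follows.

**Theorem 1.** *Let Assumption 2 hold.*

1. *If the model is not balanced, the embedding is inconsistent.*
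2. *If it is balanced and $\sigma_1<\sigma_2$, the embedding is inconsistent.*
3. *If it is balanced and $\sigma_1>\sigma_2$, the embedding is consistent. For $\tau=t\rho$ and an arithmetic or product weight, $\mathcal E_K=O_P(\rho^{-1/2})$.*

**Remark 2.** For Mixed-SLIM, put
$$s^2=\frac{E[u(d)^2(d+t)^2]}{E[u(d)^2]},\qquad g_\pm(x)=u(x)(x+t\pm s).$$
The functions $g_\pm$ are orthogonal, and $4s\,\Phi(x,y)=g_+(x)g_+(y)-g_-(x)g_-(y)$. So balance reads
$$E\big[u(d)^2\{(d+t)^2-s^2\}\,p'p\big]=0.\tag{4}$$
At $t=0$, this says that **the squared degree is uncorrelated with every entry of $p'p$**.

If $d$ is not constant, Lemma 3 shows that $\mathcal M$ has $K$ positive and $K$ negative eigenvalues, whatever the signs of the eigenvalues of $P$. That a symmetrized product of positive definite matrices can be indefinite is classical [16].

**Remark 3.** The lemmas of [14] compare sample quantities with their population versions. To pass to a bound on $\hat\Pi-\Pi$, as its Theorem 1 does, the population output must equal the true membership matrix $\Pi$. This fails in unbalanced models, so the consistency asserted there needs a further hypothesis.

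**Theorem 2.** *Fix $K,\alpha,T$ and $t$. A weight gives a consistent embedding for all models satisfying Assumptions 1 and 2 if and only if it is a product weight. The only such mean is $\sqrt{xy}$.*

*Moreover, suppose that $\Phi$ has rank at least two in such a model. Then the embedding is inconsistent for laws of $(\vartheta,\pi)$ that are arbitrarily close in total variation, with the same $P$ and the same $\nu$.*

That product weights preserve the population structure is the known fact recalled in Section 1. The converse is the new part.

One might try to keep the arithmetic mean and use a nonlinear reconstruction step. One might also keep extra eigenvectors, as [15] does with $K+2$ eigenvectors of a related matrix. The next theorem limits both remedies.

**Theorem 3.** *Let Assumption 2 hold.*

1. *Suppose that the model is unbalanced for a weight $\varphi$. Suppose also that the support of $z$ is the closure of a connected open subset of $(0,\infty)\times\{\text{open simplex}\}$. Take $r=K$. For each $L$ there is $c_L>0$ such that, whp, every $L$-Lipschitz map $h$ from the unit sphere to the simplex satisfies*
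$$\frac1n\sum_i\big\|h(\hat X_i/\|\hat X_i\|)-\pi_i\big\|_1\ge c_L.$$
2. *Consider Mixed-SLIM with $\tau=0$. Fix a law of $z$ such that $S_0^{-1}S_2$ has distinct eigenvalues and does not have $\mathbf 1$ as an eigenvector. For almost every $Q$ with positive entries in the affine space $\{Q=Q':QE[dp']=\mathbf 1\}$, the model $(\vartheta,\pi,P)=(d,p,Q)$ satisfies*
$$\mathcal E_r\ge c\ \text{ whp for all }r<2K,\qquad \mathcal E_{2K}=O_P(\rho^{-1/2}).$$

Finally, we determine the effect of the regularizer.

**Theorem 4.** *Consider Mixed-SLIM under Assumption 2, and suppose that $S_3$ is not a multiple of $S_2$.*

1. *For all but finitely many $t\in[0,\infty)$, the embedding is inconsistent when $\tau/\rho\to t$.*
2. *If $\tau$ is non-random and $\tau/\rho\to\infty$, then*
$$c\,(\rho/\tau)^2-O_P(\rho^{-1/2})\le\mathcal E_K\le C\,(\rho/\tau)^2+O_P(\rho^{-1/2}).$$
*In this regime, $\mathcal E_K=O_P(\rho^{-1/2})$ if and only if $\rho^{5/4}=O(\tau)$.*

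The benchmark $\rho^{-1/2}$ is the order of the minimax lower bound for fixed $K$ and $P$ and comparable degrees [5, 9].

## 5 Numerical results

The results in this section are evaluations of the criteria above. They involve no simulation.

### 5.1 Fraction of pure nodes

Let $K=2$, and let $P$ have equal diagonal entries. With probability $1-\epsilon$, let $\vartheta=1$ and let $\pi$ be a uniformly chosen vertex of the simplex. Otherwise, let $\vartheta$ be uniform on $\{1,2\}$ and let $\pi$ be independent and uniform on the simplex.

By symmetry, $p=\pi$ and $d\propto\vartheta$. Since $d$ takes two values, (4) says that $E[p'p\mid d]$ is constant. However, $E[p(1)p(2)\mid\vartheta]$ equals $1/6$ at $\vartheta=2$ and is smaller at $\vartheta=1$.

Mixed-SLIM is therefore inconsistent for every finite $t$ and every $\epsilon\in(0,1)$. This happens although the pure nodes have identical degree parameters and may form an arbitrarily large majority.

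### 5.2 Degree heterogeneity

The criterion is explicit when degree parameters are independent of memberships. Put $\chi=\sqrt{E\vartheta^2}/E\vartheta$. Let $\lambda_1=1,\lambda_2,\dots,\lambda_K$ be the eigenvalues of $PE[\pi'\pi]$ divided by the largest one.

**Corollary 1.** *Consider Mixed-SLIM with $t=0$ under Assumption 2, with $\vartheta$ non-constant and independent of $\pi$.*

*If the entries of $w$ are not all equal, so that the communities differ in expected degree, then the embedding is inconsistent and the hypothesis of Theorem 4 holds.*

*If they are all equal, the embedding is consistent when*
$$\frac{\chi-1}{\chi+1}<\min_l\frac{(1-\alpha)|\lambda_l|}{1-\alpha\lambda_l},$$
*and inconsistent under the reverse strict inequality. In the latter case with $K=2$, the leading space is spanned by $1$ and $\vartheta$, so the limiting embedding is independent of the memberships.*

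For the default $\alpha=e^{-1/4}$ and positive $\lambda_l$, the critical coefficient of variation of $\vartheta$ is as follows.

| $\min_l\lambda_l$ | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| critical $\sqrt{\chi^2-1}$ | 0.48 | 0.82 | 1.33 | 2.58 |

## 6 Discussion

Averaging a random-walk resolvent with its transpose changes the target of spectral membership estimation. Replacing $(\hat W(i,j)+\hat W(j,i))/2$ by $\sqrt{\hat W(i,j)\hat W(j,i)}$ removes the bias, and no other mean does so for all models. The bias can be small when degrees are nearly equal, so our results are compatible with good performance on particular data sets.

Our upper bounds use the best linear reconstruction, and we do not analyze how to find it from data. That is the vertex-hunting problem studied in [6, 17]. We leave open the tie $\sigma_1=\sigma_2$, degrees of order $\log n$ or less, and unbounded $\vartheta$. Assumption 2 also excludes networks with only pure nodes, where hard labels may survive a small bias.

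## Supplementary information: proofs

### Proof of Lemma 1

Symmetry of $B$ is clear. Put $f(x)=\sum_{m=1}^T(\alpha x)^m$. By (1), the non-negative matrix $QG$ has row sums at most one. Its eigenvalues are real and nonzero, since $G$ is positive definite and $Q$ is non-singular. Now $BG=f(QG)$, and $f$ has no zero in $[-1,1]\setminus\{0\}$. So $B$ is non-singular.

We use Theorem 5.2 of [11]: if edges are independent with probabilities at most $q/n$ and $q\ge c_0\log n$, then $\|A-EA\|\le C\sqrt q$ with probability at least $1-1/n$. Conditioning on the $z_i$ gives $\|A-\Omega\|=O_P(\sqrt\rho)$.

Put $\hat d_i=\hat D(i,i)/\rho$. By (1), its conditional mean is $d_i+O_P(n^{-1/2})$ uniformly in $i$. Its conditional variance is $O(1/\rho)$. Bernstein's and Markov's inequalities give
$$\max_i|\hat d_i-d_i|=o_P(1),\qquad \frac1n\sum_i(\hat d_i-d_i)^2=O_P(1/\rho).\tag{5}$$
So whp all $d_i$ and $\hat d_i$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$.

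Call $\hat Y$ *close* to $Y$ if $\|\hat Y-Y\|=O_P(\rho^{-1/2})$ and $\max|Y(i,j)|=O_P(1/n)$. Write $h(\hat d)$ for $\operatorname{diag}(h(\hat d_i))$, and similarly $h(d)$. If $h_1,h_2$ are bounded and Lipschitz on $\mathcal I$, uniformly in $n$, then
$$\hat Y\text{ close to }Y\ \Longrightarrow\ h_1(\hat d)\hat Yh_2(\hat d)\text{ close to }h_1(d)Yh_2(d).\tag{6}$$
To see this, first replace $\hat Y$ by $Y$, and then bound the remaining difference in Frobenius norm by (5).

Let $\tau=t\rho$ be non-random. The function $h(x)=\sqrt{(1+t)/(x+a)}$ is admissible in (6), uniformly in $t\ge0$. Put
$$\hat N=\hat\Delta^{-1/2}A\hat\Delta^{-1/2},\qquad N(i,j)=\frac{d_id_j\,p_iQp_j'}{n\sqrt{(d_i+a)(d_j+a)}}.$$
By (6), $(1+t)\hat N$ is close to $(1+t)N$. Since $\|\hat N\|\le1$ and $\alpha<1$, telescoping the powers gives $\|f(\hat N)-f(N)\|\le C\|\hat N-N\|$ whp.

The entries of $f(N)$ are those of $N$ with $Q$ replaced by $B_n$. Here $B_n$ is defined like $B$, using the sample version $G_n$ of $G$. We have $G_n-G=O_P(n^{-1/2})$, and the row-sum bound on $QG$ then gives $B_n-B=O_P(n^{-1/2})$.

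Since $\hat H=\hat\Delta^{-1/2}f(\hat N)\hat\Delta^{-1/2}$, a second use of (6) shows that $(1+t)^2\rho\hat H$ is close to $(1+t)^2H$, where
$$H(i,j)=u(d_i)u(d_j)\,p_iBp_j'/n.$$

It remains to insert the weight.

- For the arithmetic mean, apply (6) with $h_1=1$ and $h_2(x)=(x+t)/(1+t)$, and symmetrize. The error is $O_P(\rho^{-1/2}/(1+t))$.
- For a product weight and fixed $t$, use $h_1(x)=h_2(x)=(x+t)^\beta$.
- For a general weight and fixed $t$, approximate $\varphi(x+t,y+t)$ within $\epsilon$ on $\mathcal I^2$ by a polynomial, and apply (6) to each monomial. Since $\hat H$ and $H$ are non-negative, the remainder has norm at most $\epsilon(\|\rho\hat H\|+\|H\|)$.

Deleting the diagonal at most doubles the error and adds $\max_i|M(i,i)|$, which is negligible in each case.

Finally, let $\tau/\rho\to t$ in probability. Only the bound on $G_n-G$ used a non-random $t$. That difference is still $o_P(1)$, because both matrices are Lipschitz in $t$. The kernel is uniformly continuous in $t$ on compact sets, so $\|\hat M-M\|=o_P(1)$. ∎

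### Proof of Lemma 2

We use the standard truncation argument for kernel matrices; compare [10]. Let $(\mu_j,\zeta_j)$ be the eigenpairs of $\mathcal M$ with $\mu_j\ne0$, in decreasing magnitude. Let $r'$ be the last index with $|\mu_{r'}|=|\mu_r|$. Given a small $\epsilon$, choose $J\ge r'$ with $\sum_{j>J}\mu_j^2<\epsilon^2$.

The kernel $k-\sum_{j\le J}\mu_j\zeta_j\otimes\zeta_j$ is bounded and has $L^2$ norm less than $\epsilon$. By the law of large numbers for U-statistics, its sample matrix divided by $n$ has Frobenius norm less than $\epsilon$ whp.

The matrix $\Xi=n^{-1/2}[\zeta_j(z_i)]_{i\le n,j\le J}$ satisfies $\Xi'\Xi=I+O_P(n^{-1/2})$. With $\tilde\Xi=\Xi(\Xi'\Xi)^{-1/2}$, Lemma 1 gives
$$\|\hat M-\tilde\Xi\operatorname{diag}(\mu_1,\dots,\mu_J)\tilde\Xi'\|\le2\epsilon\quad\text{whp}.$$

Apply Weyl's inequality and the Davis–Kahan theorem [3] to each distinct value among $\mu_1,\dots,\mu_{r'}$. The $r'$ leading unit eigenvectors of $\hat M$ split into groups, each within $C\epsilon$ of an orthonormal basis of the matching eigenspace. The constant depends only on the spectrum of $\mathcal M$ and on $r$. Hence $\delta_n\le C\epsilon$ whp.

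For an arithmetic or product weight, $\mathcal M$ has finite rank. Take $J$ equal to that rank and use the rate in Lemma 1. ∎

### Proof of Lemma 3

Define $\mathcal J:L^2(\nu)^K\to L^2$ by $\mathcal Jh=p\,h(d)$. By Assumption 2 it is injective, so $\mathcal J^*$ has dense range. The first claim follows from $\mathcal M=\mathcal J(\Phi\otimes B)\mathcal J^*$.

Next, $B\ge\alpha Q$ entrywise, so $B$ has no zero row. Thus $k(z,\tilde z)>0$ whenever $\tilde p$ has positive entries, and $\mathcal M^2$ has a strictly positive kernel. By Jentzsch's theorem, every leading space contains a positive eigenfunction $\zeta_1$. Its continuous version $\mu_1^{-2}\mathcal M^2\zeta_1$ is bounded below on the support of $z$.

We will use an elementary fact:

> **(F)** A $K\times K$ matrix with $K+1$ left eigenvectors, any $K$ of which are independent, is scalar.

To prove it, expand the last vector in the first $K$. All coefficients are nonzero, so all the eigenvalues agree.

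Write $\xi V\operatorname{diag}(w)=pF(d)$. By (3), for almost every $x$ the closed condition $pF(x)\in\mathbb Rp$ holds at every point of the conditional support with positive entries. By (F), $F(x)=g(x)I$. The function $g$ is nonzero, since $\xi$ is orthonormal and $V\ne0$.

Now let $r=K$. The $K$ coordinates of $g(d)p$ are linearly independent, so they span the same space as $\xi$. This space is invariant, so $\mathcal M(gp)=gp\Lambda$ for some matrix $\Lambda$. Written out, this is $pB\,\Gamma(d)=g(d)\,p\Lambda$, where $\Gamma(x)=E[\Phi(x,d)g(d)\,p'p]$. By Assumption 2,
$$\Gamma(x)=g(x)B^{-1}\Lambda\quad\text{for $\nu$-almost every }x.\tag{7}$$

Multiply (7) by $\mathbf 1'$ on the left and $\mathbf 1$ on the right. Since $p\mathbf 1=1$, this shows that $g$ is an eigenfunction of $\Phi$, possibly with eigenvalue zero. Integrating (7) against $g_j$ gives
$$\kappa_jE[g_j(d)g(d)\,p'p]=E[g_j(d)g(d)]\,B^{-1}\Lambda.\tag{8}$$

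Suppose that $g$ is not a multiple of $g_1$. Since $\kappa_1$ is simple, $g\perp g_1$. Then (8) with $j=1$ gives $E[g_1(d)g(d)\,p]=0$. So the positive function $g_1$ is orthogonal to the span of $\xi$. This is impossible, because that span contains the positive function $\zeta_1$.

Hence $g$ is a multiple of $g_1$, and $\xi$ spans $\mathcal U$. Now (8) with $j\ge2$ is exactly (2). ∎

### Proof of Theorem 1

Write $\ell(y,\pi)=\|\psi(y)-\pi\|_1\le2$. For every $y$ and every $\gamma>0$,
$$\pi_{\min}\operatorname{dist}(y,\mathbb R\pi)\le\|y\|_1\,\ell(y,\pi),\qquad \ell(y,\pi)\le2\|y-\gamma\pi\|_1/\gamma.\tag{9}$$

For the first inequality, we may assume $y\ne0$. If all entries of $y$ have the same strict sign, then $y=\pm\|y\|_1\psi(y)$ and the claim follows. Otherwise $\psi(y)$ has a zero entry, so $\ell\ge\pi_{\min}$.

For the second, we may assume $\|y-\gamma\pi\|_1<\gamma$. Then $y$ has a positive entry. Passing to $y_+$ does not increase the distance to $\gamma\pi$, and normalizing costs a factor of at most $2/\gamma$.

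For an $n\times K$ matrix $Y$, define the seminorm
$$\mathcal D_n(Y)=\frac1n\sum_i\pi_{i,\min}\operatorname{dist}(Y_i,\mathbb R\pi_i).$$
Let $X$ have bounded rows, let $V$ be bounded, and put $e_i=\|\hat X_i-X_i\|$. Then $\|\hat X_iV\|_1\le C(1+e_i)$. The first inequality in (9), together with $\ell\le2$, gives
$$\frac1n\sum_i\ell(\hat X_iV,\pi_i)\ge c\,\mathcal D_n(XV)-Cn^{-1/2}\|\hat X-X\|_F.\tag{10}$$

Take $X_i=\xi(z_i)$, with $\xi$ attaining $\delta_n$. By scale invariance we may restrict to $\|V\|_F=1$. The pairs $(\xi,V)$ form a compact finite-dimensional set on which the summands of $\mathcal D_n$ are uniformly Lipschitz. So $\mathcal D_n(XV)$ converges uniformly to $E[\pi_{\min}\operatorname{dist}(\xi V,\mathbb R\pi)]$. This limit is continuous and vanishes exactly when (3) holds. With Lemma 2, we conclude:
$$\text{if no }\xi\in\mathcal L_r\text{ and }V\ne0\text{ satisfy (3), then }\mathcal E_r\ge c\text{ whp}.\tag{11}$$
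Part 1 follows from (11) and Lemma 3.

Under balance, $\mathcal M_1$ has range $\mathcal U$ and $\mathcal M_2$ vanishes on $\mathcal U$. So $\mathcal M$ is their orthogonal direct sum.

If $\sigma_1<\sigma_2$, then $\mathcal U$ is not a leading space. Part 2 follows from (11) and Lemma 3.

If $\sigma_1>\sigma_2$, every $\xi\in\mathcal L_K$ spans $\mathcal U$. There is then a bounded $V$ with $\xi V=g_1(d)\,\pi/(\pi w)$. The factor $g_1(d)/(\pi w)$ is bounded below. The second inequality in (9) gives $\mathcal E_K\le C\delta_n$, which proves part 3. ∎

### Proof of Theorem 2

For a product weight, $\Phi$ has rank one. Then (2) is vacuous and $\sigma_2=0$, so Theorem 1 gives consistency.

Next suppose that $\Phi$ has rank at least two. If the model is unbalanced, there is nothing to prove. Otherwise, modify it as follows. When $g_2(d)>0$, with probability $\epsilon<1$ replace $p$ by a vertex of the simplex, choosing vertex $l$ with probability $p(l)$. Define the new $(\vartheta,\pi)$ by $\vartheta\pi=d\,p\operatorname{diag}(w)^{-1}$.

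This preserves $\nu$ and $E[dp]$. Hence it preserves $w$, $Q$ and the $g_j$, and both assumptions remain true. The trace of $E[g_1g_2\,p'p]$ changes by
$$\epsilon\,E\big[g_1(d)\,g_2(d)_+\,(1-\|p\|^2)\big].$$
This is positive, because $g_2\perp g_1$ forces $\nu(g_2>0)>0$ and Assumption 2 holds. So the new model is unbalanced, and it is within $\epsilon$ of the old one.

Finally, let $\varphi$ not be a product weight. By homogeneity, there are $x,y>t$ with $\varphi(x,y)^2\ne\varphi(x,x)\varphi(y,y)$. Let $\vartheta$ be uniform on $\{x-t,y-t\}$, and let $\pi$ be independent and uniform on the simplex. Let $P$ be the multiple of $I+\mathbf 1\mathbf 1'$ for which $w=\mathbf 1$. Then $d=\vartheta$ and $\Phi$ has rank two, so the preceding construction applies. ∎

### Proof of Theorem 3

*Part 1.* Every $\xi\in\mathcal L_K$ satisfies $\|\xi(z)\|\ge\zeta_1(z)\ge c$. So Lemma 2 also holds for the normalized rows. The $L$-Lipschitz maps form a compact class in the uniform norm, so the law of large numbers holds uniformly in $(\xi,h)$. It therefore suffices to rule out $h(\xi/\|\xi\|)=\pi$ almost surely.

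Suppose this identity holds. By continuity it holds on the open set $O$ in the statement. Write $\xi=pC(d)$ and fix $(x,p)\in O$.

We first show that $C(x)$ is invertible. Suppose $bC(x)=0$ with $b\ne0$. Then $b\notin\mathbb Rp$, since $\xi\ne0$. Normalizing $p+\epsilon b$ gives a different membership with the same normalized row, a contradiction.

For $y$ near $x$ and $q$ near $p$, the vector $qC(x)C(y)^{-1}$ is a positive multiple of some $\tilde q$ with $(y,\tilde q)\in O$. The points $(x,q)$ and $(y,\tilde q)$ have the same normalized row, so $\tilde q=q$. By (F), $C(y)$ is a multiple of $C(x)$.

The projection of $O$ on the degree axis is an interval. On it, and by continuity on its closure, $C(x)=g(x)C_0$ with $C_0$ invertible. Then $V=C_0^{-1}\operatorname{diag}(w)^{-1}$ satisfies (3). By Lemma 3 the model is balanced, a contradiction.

*Part 2.* The affine space contains a non-singular diagonal matrix, so almost every $Q$ in it is non-singular. The hypothesis implies that $d$ is not constant. Thus $\mathcal M$ has rank $2K$, and its range is spanned by the coordinates of $p$ and $dp$. Lemma 2 and (9) give the bound on $\mathcal E_{2K}$.

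Let $r<2K$. By (11), it suffices to show that (3) is solvable only for a null set of $Q$. Suppose it is solvable. Here $C(x)$ is affine in $x$, so the function in Lemma 3 is $g(x)=b_1+b_2x$ with $(b_1,b_2)\ne0$.

Some eigenfunction $\zeta$ with eigenvalue $\mu\ne0$ is orthogonal to $\xi$, and hence to $gp$. So $E[p'\zeta]=b_2q$ and $E[dp'\zeta]=-b_1q$ for some column vector $q$. With $y=Bq$, the eigenvalue equation becomes
$$2\mu\zeta=(b_2d-b_1)\,py.$$
In particular $y\ne0$. Orthogonality to $gp$ now reads $(b_2^2S_2-b_1^2S_0)y=0$, which forces $b_1b_2\ne0$. Normalize $b_2=1$ and put $v=(S_1-b_1S_0)y$. Then $v=2\mu q\ne0$, and
$$S_2y=b_1^2S_0y,\qquad Bv\in\mathbb Ry.\tag{12}$$
Up to the scale of $y$, the first equation has only $2K$ solutions $(b_1,y)$, and they do not depend on $Q$.

Put $m=S_1\mathbf 1$ and $\omega=\alpha/(1-\alpha)$. Since $B^{-1}=Q^{-1}/\alpha-S_1$, the map $Q\mapsto B$ is a diffeomorphism onto an open subset of the affine space $\{B=B':Bm=\omega\mathbf 1\}$. It remains to show that the second condition in (12) does not hold on this whole space.

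If $v\in\mathbb Rm$, then $Bv$ is a nonzero multiple of $\mathbf 1$. But $y\notin\mathbb R\mathbf 1$ by hypothesis, so the condition never holds.

Otherwise $Bv$ ranges over the hyperplane $\{x:m'x=\omega\mathbf 1'v\}$. This lies in $\mathbb Ry$ only if $K=2$ and $m'y=\mathbf 1'v=0$. These equations give $\mathbf 1'S_0y=0$. Then $\mathbf 1$ is the other eigenvector of $S_0^{-1}S_2$, which is excluded. ∎

### Proof of Theorem 4

*Part 1.* Write $u=u(d)$. By (4), balance means that
$$F(t)=E[u^2]\,E[u^2(d+t)^2p'p]-E[u^2(d+t)^2]\,E[u^2p'p]$$
vanishes. This function is real-analytic on a neighborhood of $[0,\infty)$. When $(d+t)^2$ is expanded, the terms in $t^2$ cancel. Since $au\to d$ as $t\to\infty$,
$$a^4F(t)/(2t)\to E[d^2]S_3-E[d^3]S_2\ne0 .$$
So $F$ has finitely many zeros in $[0,\infty)$, and Theorem 1 applies at every other $t$.

*Part 2.* Put $t=\tau/\rho$, $\eta=1/t$ and $\mathsf D=\operatorname{diag}(d_i)$. Let $U$ have rows $a\,u(d_i)p_i$. Then $B\to\alpha Q$, and in probability $U'U/n\to S_2$ and $U'\mathsf DU/n\to S_3$. Direct expansion gives
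$$\bar M:=\frac{a^2}{t}M=\frac1n\Big(I+\frac\eta2\mathsf D\Big)UBU'\Big(I+\frac\eta2\mathsf D\Big)-\frac{\eta^2}{4n}\mathsf DUBU'\mathsf D .$$
So whp $\bar M$ has $K$ eigenvalues of magnitude at least $c$, and its other eigenvalues are $O(\eta^2)$.

Let $X$ hold its $K$ leading eigenvectors, with $X'X=nI$ and eigenvalue matrix $\Lambda$. Since $a^2/t=O(t)$, Lemma 1 and the Davis–Kahan theorem give an orthogonal $\hat O$ with
$$n^{-1/2}\|\hat X\hat O-X\|_F=O_P(\rho^{-1/2}).$$

Put $Y=U'(I+\eta\mathsf D/2)X/n$, $Z=U'\mathsf DX/n$ and $C_n=BY\Lambda^{-1}$. These matrices are bounded whp, and
$$X\Lambda=\Big(I+\frac\eta2\mathsf D\Big)UBY-\frac{\eta^2}4\mathsf DUBZ.\tag{13}$$
Thus $X=UC_n+O(\eta)$ row by row. It follows that
$$C_n'S_2C_n=I+o_P(1),\qquad Y=S_2C_n+o_P(1),\qquad Z=S_3C_n+o_P(1).$$
In particular, $C_n^{-1}$ is bounded whp. By (13), the matrix $X^\circ=XC_n^{-1}$ has rows
$$X_i^\circ=a\,u(d_i)\,p_i(I+d_i\Gamma_n),\qquad \Gamma_n=\frac\eta2I-\frac{\eta^2}4R_n,$$
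where
$$R_n=BZY^{-1}B^{-1}\to R=QS_3S_2^{-1}Q^{-1}\quad\text{in probability}.$$
By hypothesis, $R$ is not scalar.

The error $\mathcal E_K$ is unchanged if $\hat X$ is multiplied on the right by an invertible matrix. We may therefore assume that $n^{-1/2}\|\hat X-X^\circ\|_F=O_P(\rho^{-1/2})$.

For the upper bound, take $V=\operatorname{diag}(w)^{-1}$. Then $X_i^\circ V=\gamma_i\pi_i+O(\eta^2)$ with $\gamma_i\ge c$, and (9) applies.

For the lower bound, write $V=C_0\operatorname{diag}(w)^{-1}$, scaled so that $\|C_0\|_F=1$. Let $|\cdot|_0$ denote Frobenius distance to the scalar matrices. Consider the seminorm
$$(C_0,C_1)\mapsto E\Big[\pi_{\min}\operatorname{dist}\big(p(C_0+dC_1)\operatorname{diag}(w)^{-1},\mathbb R\pi\big)\Big].$$
Since $S_3$ is not a multiple of $S_2$, $d$ is not constant. By (F), the seminorm therefore vanishes exactly when $C_0$ and $C_1$ are both scalar.

Its sample version also vanishes on these pairs, and converges uniformly on the unit sphere of their orthogonal complement. As $a\,u(d_i)\ge c$, whp and for all $C_0$,
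$$\mathcal D_n(X^\circ V)\ge c\big(|C_0|_0+|\Gamma_nC_0|_0\big)\ge\frac{c\,\eta^2}{4}\big(|C_0|_0+|R_nC_0|_0\big).$$
The last step uses the triangle inequality and $1-\eta/2\ge\eta^2/4$.

Since $R$ is not scalar, $|C_0|_0+|RC_0|_0$ has a positive minimum on $\|C_0\|_F=1$. Now (10) gives the lower bound. The last claim follows by comparing $\eta^2$ with $\rho^{-1/2}$. ∎

### Proof of Corollary 1

Put $h=\pi w$. At $t=0$, we have $s^2=E[\vartheta^2]E[h^2]$, and (4) becomes
$$E[\pi'\pi]=E[h^2]\,E[\pi'\pi/h^2].$$
Summing the entries gives $E[h^2]E[h^{-2}]=1$. By the Cauchy–Schwarz inequality, $h$ is constant. Since $E[\pi'\pi]$ is non-singular, this forces $w\propto\mathbf 1$.

Similarly, $S_3\propto S_2$ gives $E[h\,\pi'\pi]=E[h]\,E[\pi'\pi]$. Multiplying by $w'$ and $\mathbf 1$ gives $E[h^2]=(Eh)^2$, and again $w\propto\mathbf 1$. This proves the first assertion.

If $w\propto\mathbf 1$, then $p=\pi$ and $d\propto\vartheta$ are independent. The model is balanced, and $\mathcal M$ is the tensor product of two operators. The first is $\Phi$, with eigenvalues $(1\pm\chi)Ed/2$. The second has kernel $pB\tilde p'$ and eigenvalues $f(\lambda_l)/Ed$, where $f(x)=\alpha x/(1-\alpha x)$. Its eigenfunction for $\lambda_1=1$ is constant. Hence
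$$\sigma_1=\frac{\chi+1}2\min_l|f(\lambda_l)|,\qquad\sigma_2=\frac{\chi-1}2f(1),$$
and Theorem 1 gives the threshold. If $K=2$ and $\sigma_1<\sigma_2$, the two leading eigenfunctions are $d\pm s$. ∎
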